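# Worst-Case Type I Error of Conditional Partial Conjunction Tests with Many Base Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional partial conjunction hypothesis (cPCH) test of Liang, Zhang and Janson asks whether at least $r$ of $m$ independent unit-variance Gaussian statistics have nonzero means. It conditions on the $r-1$ statistics of largest magnitude, plugs them in as estimates of the nonzero means, and lowers the nominal level from $\alpha$ to $a(\alpha)$ to restore validity. Computations for small $m$ show that the unadjusted p-value is nearly uniform under the null and that the adjustment is slight. We prove that both properties can fail completely as $m\to\infty$. If $n=m-r+1$ is fixed, the worst-case Type I error of the unadjusted test tends to one for every strictly monotone combining function, and for the Fisher and Simes functions $a(\alpha)$ has exact order $\alpha(\log m)^{-n/2}$. For Fisher's function, the worst-case Type I error tends to one whenever $r\ge\sqrt m$, and $a(\alpha)$ is exponentially small if $r/m$ has a limit in $(0,1)$. Finally, for Fisher's function and $n\to\infty$, no estimator computed from the conditioning statistics makes the unadjusted p-value asymptotically uniform over the null when $r\gg\sqrt n/\log n$. This threshold is sharp.

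## 1 Introduction

### 1.1 Motivation

A partial conjunction hypothesis (PCH) states that fewer than $r$ of $m$ base hypotheses are false. Rejecting it establishes that a finding replicates across studies, or that every link of a causal chain is present. The standard tests of Benjamini and Heller (2008) discard the $r-1$ most significant statistics and combine the rest. They are conservative unless the discarded signals are very strong.

Liang, Zhang and Janson (2024), hereafter LZJ, condition on the discarded statistics and estimate the remaining nuisance parameters by maximum likelihood. They calibrate the resulting test numerically for $m\le5$ and find that little correction is needed; for example, $a(0.05)=0.0425$ when $r=m=2$. They describe the test as only slightly conservative for all $m$ and $r$, and suggest that the correction can generally be omitted for larger $m$ (their Sections 1.5 and 3.2). We determine how far these conclusions can be extended.

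### 1.2 Problem Statement

Let $\mathbf T\sim\mathcal N(\boldsymbol\theta,I_m)$ and $2\le r\le m$. The null space is $\Theta_0=\{\boldsymbol\theta:\|\boldsymbol\theta\|_0<r\}$. Order the statistics so that $|T_{(1)}|\le\dots\le|T_{(m)}|$, and put

$$n=m-r+1,\qquad k=r-1,\qquad \mathbf S=\mathbf T_{(1:n)},\qquad \mathbf U=\mathbf T_{(n+1:m)},\qquad t=|T_{(n+1)}|.$$

For a combining function $f:\mathbb R^n\to\mathbb R$ and $\boldsymbol\vartheta\in\mathbb R^m$, define

$$p_{\boldsymbol\vartheta}=\mathbb P_{\boldsymbol\vartheta}\big(f(\tilde{\mathbf S})\ge f(\mathbf S)\,\big|\,\tilde{\mathbf U}=\mathbf U\big).$$

Here tildes denote a fresh sample from $\mathcal N(\boldsymbol\vartheta,I_m)$, and the data are held fixed. We assume this probability is computed without Monte Carlo error.

**Definition 1 (cPCH test).** The *unadjusted cPCH p-value* is $p=p_{\hat{\boldsymbol\theta}}$ with $\hat{\boldsymbol\theta}=(0,\dots,0,\mathbf U)$. Let

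$$\operatorname{size}(\alpha)=\sup_{\boldsymbol\theta\in\Theta_0}\mathbb P_{\boldsymbol\theta}(p\le\alpha),\qquad a(\alpha)=\sup\{a:\operatorname{size}(a)\le\alpha\}.$$

The *unadjusted test* rejects when $p\le\alpha$. The *cPCH test* rejects when $p\le a(\alpha)$.

We study $\operatorname{size}(\alpha)$ and $a(\alpha)$ as functions of $m$ and $r$.

### 1.3 Existing Work on the Validity of Improved PCH Tests

The closest result is Theorem 1 of LZJ. For fixed $m$, it shows that the rejection probability of the unadjusted test tends to $\alpha$ as all $r-1$ nonzero means diverge. Their evidence at other null parameters is numerical. We know of no published analytic bounds on the growth of $\operatorname{size}(\alpha)$ with $m$.

Wang and Owen (2019) characterize admissible monotone PCH tests. For $r=m=2$, exactly or nearly similar tests are studied by van Garderen and van Giersbergen (2020), Miles and Chambaz (2021) and Hillier et al. (2024). Liu and Lin (2026) reduce conservativeness by pooling many PCHs, so their limit is in the number of PCHs. None of these results bounds the size of the cPCH test.

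Several ideas we use have precedents:

- Distributions of order statistics are expressed through permanents by Bapat and Beg (1989).
- The factor $\sqrt{\log m}$ is familiar from Gaussian anti-concentration (Chernozhukov et al., 2015).
- A transition near $\sqrt m$ appears in minimax sparsity testing (Carpentier and Verzelen, 2019).
- Permanents are linked to doubly stochastic scalings and Schrödinger bridges by McCullagh (2012), Harchaoui et al. (2020) and Duan et al. (2026).

The last link suggests the scaling in our main construction. We need ratios of permanents at points far outside the bulk of the sample, and we prove that estimate directly.

### 1.4 Our Contributions

We give an explicit upper bound on $\operatorname{size}(\alpha)$ for all $m$ and $r$ (Theorem 1). For fixed $n$ and the Fisher and Simes functions, we construct nulls that match it up to a constant factor until the size approaches one (Theorem 2). For Fisher's function, a second construction shows that the size also tends to one when $n\to\infty$ and $r\ge\sqrt m$ (Theorem 3). The adjusted test then has vanishing power at some alternatives where the standard test has power tending to one. Theorem 4 shows, for Fisher's function, that changing the estimator cannot restore uniformity.

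Our counterexamples are asymptotic and their constants are large. They do not conflict with the computations of LZJ for $m\le5$.

### 1.5 Notation

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\operatorname{per}$ for the permanent. The variable $|\mathcal N(\mu,1)|$ has density $\psi_\mu$, distribution function $F_\mu=1-\bar F_\mu$, and hazard rate $\eta_\mu=\psi_\mu/\bar F_\mu$. The *score* of a statistic $x$ is $g(|x|)$, where $g(x)=-2\log(2\bar\Phi(x))$. For $x\ge0$, we have $g(x)\ge x^2$ and $g'(x)=2\eta_0(x)\le2(x+1)$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 The Size of the Unadjusted cPCH Test

### 2.1 Preliminaries

We always assume that $f$ is *monotone*: it is symmetric, depends only on the magnitudes of its arguments, and is nondecreasing in each magnitude. It is *strictly monotone* if also $f(\mathbf s')<f(\mathbf s)$ whenever $\max_j|s'_j|<\min_j|s_j|$.

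Fisher's function is $\sum_jg(|s_j|)$. Simes' function is $-\min_j np_{(j)}/j$, where $p_{(1)}\le\dots\le p_{(n)}$ are the sorted values $2\bar\Phi(|s_j|)$. Both are strictly monotone.

Summing the Gaussian density over labelings gives two equivalent descriptions of the conditional law of $\tilde{\mathbf S}$ under $\boldsymbol\vartheta$.

**(D1)** Listed in random order, $\tilde{\mathbf S}$ has density on $[-t,t]^n$ proportional to $\operatorname{per}[\phi(y_j-\vartheta_i)]_{i,j\le m}$, where $\mathbf y=(\mathbf s,\mathbf U)$.

**(D2)** Draw an injection $\sigma:\{1,\dots,k\}\to\{1,\dots,m\}$ with probability proportional to
$$\prod_{j\le k}\phi(U_j-\vartheta_{\sigma(j)})\prod_{i\in I}F_{\vartheta_i}(t),$$
where $I$ is the complement of its range. Then draw independent $\mathcal N(\vartheta_i,1)$ variables, $i\in I$, each conditioned to lie in $[-t,t]$.

**Lemma 1.**

(a) For every $\boldsymbol\vartheta$, we have $p_{\boldsymbol\vartheta}\ge p_{\mathbf 0}$.

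(b) Fix $n+k'$ means, where $0\le k'<k$, and append $k-k'$ means equal to $h$. As $h\to\infty$ with the noise held fixed, $p$ converges almost surely to the unadjusted p-value for the first $n+k'$ statistics, with the same $n$. If $k'=0$, the limit is the global null p-value based on $f$.

The lemmas are proved in Appendix E.

### 2.2 Intuition for the Construction

This subsection is heuristic. Put $L=\sqrt{2\log m}$. Our null vector contains a *near cluster* of equal means whose observations end just above zero. The smallest order statistics are then only about $1/L$ apart. To reproduce this crowding, the plug-in law must attribute $\tilde{\mathbf S}$ to large fitted means from the near cluster.

We prevent this by adding a much larger *far cluster*. A fitted mean can exchange partners with far observations in very many ways, and the permanent favors these exchanges. The far observations extend a distance $L$ from their center, but they absorb fitted means out to distance $\varphi L/\sqrt2\approx1.144L$, where $\varphi$ is the golden ratio.

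We place the edge of this zone a constant distance above zero. Only bounded fitted means remain to explain $\tilde{\mathbf S}$, so its plug-in density is bounded. The observed crowding then looks highly significant.

### 2.3 Formal Results

**Theorem 1 (Upper bound).** For all $m$, $r$ and $\alpha$, every monotone $f$, and every estimator $\hat{\boldsymbol\vartheta}$,

$$\sup_{\boldsymbol\theta\in\Theta_0}\mathbb P_{\boldsymbol\theta}(p_{\hat{\boldsymbol\vartheta}}\le\alpha)\le\alpha\,\{5000\log(em/n)\}^{n/2}.$$

**Theorem 2 (Matching construction).** Fix $n\ge1$ and $\epsilon\in(0,1)$. There is $c>0$ such that, for all large $m$, some $\boldsymbol\theta\in\Theta_0$ with only two distinct nonzero values satisfies

$$\mathbb P_{\boldsymbol\theta}(p\le\alpha)\ge(1-\epsilon)\Big\{1-\exp\big(-c\,\alpha^{1/n}\sqrt{\log m}\big)\Big\}^n\qquad\text{for all }\alpha\in(0,1)$$

when $f$ is Fisher's or Simes' function. For any strictly monotone $f$, the same bound holds with $\alpha$ in place of $\alpha^{1/n}$. In particular, $\operatorname{size}(\alpha)\to1$ for every fixed $\alpha\in(0,1)$.

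**Corollary 1 (Order of the adjustment).** Fix $n$ and $\alpha_0\in(0,1)$. For Fisher's and Simes' functions, as $m\to\infty$,

$$a(\alpha)\asymp\alpha(\log m)^{-n/2}\qquad\text{uniformly in }\alpha\in(0,\alpha_0].$$

*Proof.* Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 with $\epsilon=(1-\alpha_0)/2$ at level $K^n\alpha(\log m)^{-n/2}$. By concavity of $1-e^{-x}$, the size at that level is at least $(1-\epsilon)(1-e^{-cK\alpha_0^{1/n}})^n\alpha/\alpha_0$. This exceeds $\alpha$ when $K$ is a large constant. ∎

For the conjunction hypothesis $r=m$, the adjustment therefore has exact order $\alpha/\sqrt{\log m}$. Theorem 1 covers every estimator, so in the setting of Corollary 1 maximum likelihood needs as severe an adjustment as any estimator does, up to constants.

## 3 Fisher's Combining Function

Throughout this section, $f$ is Fisher's function and $n$ may grow.

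### 3.1 The Maximum Likelihood Plug-In

**Theorem 3.** There are absolute constants $K,c>0$ with the following property. Put

$$k_*=\min\{k,\lfloor n/K\rfloor\},\qquad \ell=\log(n/k_*),\qquad J=k_*^2\,\ell\,(\log\ell)^2/n.$$

If $n\to\infty$ and $J\to\infty$, then $\operatorname{size}(e^{-cJ})\to1$.

The condition $J\to\infty$ holds whenever $k\gg\sqrt{n/\log n}\,/\log\log n$.

**Corollary 2.** Fix $\alpha\in(0,1)$, and let $m\to\infty$ with $r\ge\sqrt m$.

(a) We have $\operatorname{size}(\alpha)\to1$ and $a(\alpha)\to0$. If $r/m$ has a limit in $(0,1)$, then $\log(1/a(\alpha))\asymp m$.

(b) The rejection probability of the cPCH test at the global null tends to zero.

(c) Along some sequence of alternatives, the standard Fisher PCH test has power tending to one and the cPCH test has power tending to zero.

*Proof.* For (a), use Theorem 2 along subsequences with $n$ fixed and Theorem 3 along those with $n\to\infty$. The exponential order follows from Theorems 1 and 3. For (b), Lemma 1(a) gives $\mathbb P_{\mathbf 0}(p\le a)\le\mathbb P_{\mathbf 0}(p_{\mathbf 0}\le a)\le a$.

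For (c), let $\beta(x)=\inf_n\mathbb P(\chi^2_{2n}\ge2n+x\sqrt n)$, which is positive by the central limit theorem. Choose $\omega\to\infty$ so slowly that $\beta(2\omega)>a(\alpha)$. Take one mean equal to $\omega^{1/2}n^{1/4}$ and $n-1$ zero means. Their Fisher statistic is $2n+(1+o_P(1))\omega\sqrt n$, so their global null p-value lies in $(a(\alpha),\alpha)$ w.h.p. Now append $k$ sufficiently large means and apply Lemma 1(b). ∎

### 3.2 Other Estimators

LZJ also define a generalized test in which another estimator replaces maximum likelihood. The next theorem identifies when some estimator based on $\mathbf U$ can give nearly uniform p-values.

**Theorem 4 (Threshold for uniformity).** Let $n\to\infty$.

(a) If $k\log n/\sqrt n\to0$, then $p_{\mathbf 0}$ converges in law to $\mathrm{Unif}(0,1)$ along every sequence of nulls. Moreover, $\operatorname{size}(\alpha)\to\alpha$.

(b) Suppose $k\log n/\sqrt n\to\infty$. There are nulls $\boldsymbol\theta^\circ$, equal to $\mathbf 0$ when $k\le n^{0.55}$, such that every estimator $\hat{\boldsymbol\vartheta}=\hat{\boldsymbol\vartheta}(\mathbf U)\in\Theta_0$ and every $\epsilon\in(0,1)$ satisfy

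$$\liminf\Big[\mathbb P_{\boldsymbol\theta^\circ}(p_{\hat{\boldsymbol\vartheta}}\ge1-\epsilon)+\sup_{\boldsymbol\theta\in\Theta_0}\mathbb P_{\boldsymbol\theta}(p_{\hat{\boldsymbol\vartheta}}\le\epsilon)\Big]\ge1.$$

Hence, if $p_{\hat{\boldsymbol\vartheta}}$ is asymptotically valid at every level, it tends to one in probability under $\boldsymbol\theta^\circ$.

Two cases remain open. We do not determine the limit of $\operatorname{size}(\alpha)$ for $k$ between the orders $\sqrt n/\log n$ and $\sqrt{n/\log n}/\log\log n$. For Simes' function with growing $n$, our only quantitative result is Theorem 1.

## References

Bapat, R. B. and Beg, M. I. (1989). Order statistics for nonidentically distributed variables and permanents. *Sankhyā A* 51, 79–93.

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics* 64, 1215–1222.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47, 93–126.

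Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields* 162, 47–70.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Duan, D., Lyu, H. and Powell, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of discrete Schrödinger bridges via chaos decomposition. arXiv:2011.08963.

Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, 190–232.

Hillier, G., van Garderen, K. J. and van Giersbergen, N. (2024). Improved tests for mediation. arXiv:2403.02144.

Liang, B., Zhang, L. and Janson, L. (2024). Powerful partial conjunction hypothesis testing via conditioning. arXiv:2212.11304, version of May 2024.

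Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

McCullagh, P. (2012). An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.

Miles, C. H. and Chambaz, A. (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.

van Garderen, K. J. and van Giersbergen, N. (2020). A nearly similar powerful test for mediation. arXiv:2012.11342.

Wang, J. and Owen, A. B. (2019). Admissibility in partial conjunction testing. *J. Amer. Statist. Assoc.* 114, 158–168.

## A Proof of Theorem 1

By Lemma 1(a), it suffices to treat $p_{\mathbf 0}$, which depends only on the magnitudes in $\mathbf S$ and on $t$.

Fix a set $I$ of $n$ indices, condition on the other statistics, and put $x=\min_{l\notin I}|T_l|$. Consider the event that $I$ indexes $\mathbf S$ and $p_{\mathbf 0}\le\alpha$. It requires $(|T_i|)_{i\in I}$ to lie in a subset of $[0,x]^n$ whose probability under zero means is at most $\alpha F_0(x)^n$. The ratio $\psi_\mu/\psi_0$ is nondecreasing, so the conditional probability of this event is at most
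$$\alpha\prod_{i\in I}F_0(x)\psi_{\theta_i}(x)/\psi_0(x).$$
Integrating over $x$ and summing over $I$ gives $\mathbb P_{\boldsymbol\theta}(p_{\mathbf 0}\le\alpha)\le\alpha\Sigma$, where

$$\Sigma=(n+1)\int_0^\infty\Big(\frac{F_0}{\psi_0}\Big)^n e_{n+1}(\eta_{\theta_1},\dots,\eta_{\theta_m})\prod_{l\le m}\bar F_{\theta_l}\,dx$$

and $e_{n+1}$ is the elementary symmetric polynomial of degree $n+1$.

We may assume $\theta_{k+1}=\dots=\theta_m=0$. The variable $X=\min_{l\le k}|T_l|$ has density $H\prod_{l\le k}\bar F_{\theta_l}$, where $H=\sum_{l\le k}\eta_{\theta_l}$. Also,
$$e_{n+1}\le\sum_{i=0}^n\binom ni\eta_0^{n-i}\frac{H^{i+1}}{(i+1)!}.$$
Since $F_0^n\le F_0^i$, it follows that

$$\Sigma\le\sum_{i=0}^n\binom{n+1}{i+1}\frac{\mathbb EY^i}{i!},\qquad Y=\frac{F_0(X)H(X)}{\eta_0(X)}.\tag{1}$$

Let $\Gamma=\sqrt{2\log(em/n)}\ge\sqrt2$. We claim that, for $\mu\ge0$ and $x>0$,

$$F_0(x)\eta_\mu(x)/\eta_0(x)\le23\Gamma F_\mu(x)+2e^{-\Gamma^2/2}.\tag{2}$$

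The monotone likelihood ratio gives $\eta_\mu\le\eta_0$, which settles the case $F_\mu(x)\ge1/2$. Otherwise $\eta_\mu(x)\le4\phi(x-\mu)$ and $\eta_0(x)\ge2\phi(0)$, so the left side is at most $2F_0(x)\phi(x-\mu)/\phi(0)$. This proves (2) if $\mu-x\ge\Gamma$.

If $\mu-x<\Gamma$, put $w=\min(x,1/\Gamma)$. Integration over $[x-w,x]$ gives $F_\mu(x)\ge we^{-3/2}\phi(x-\mu)$, while $F_0(x)\le\min(1,x)\le\Gamma w$. Since $2e^{3/2}/\phi(0)<23$, (2) follows.

The variable $\Lambda=-\sum_{l\le k}\log\bar F_{\theta_l}(X)$ is standard exponential, and $\Lambda\ge\sum_{l\le k}F_{\theta_l}(X)$. Summing (2) gives $Y\le23\Gamma\Lambda+n$. The binomial theorem then gives $\mathbb EY^i/i!\le(23\Gamma)^ie^{n/(23\Gamma)}$. By (1),

$$\Sigma\le(n+1)\,e^{n/(23\Gamma)}(1+23\Gamma)^n\le(50\Gamma)^n.\qquad∎$$

## B Proof of Theorem 2

Let $L=\sqrt{2\log m}$ and $\gamma=(\sqrt5-1)/2$, so that $\gamma^2+\gamma=1$. All inequalities below are for sufficiently large $m$. Define the symmetric Mehler kernel

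$$q(x,x')=\gamma^{-1/2}e^{xx'-\gamma(x^2+x'^2)/2}=\gamma^{-1/2}e^{x'^2/2}\,e^{-(x'-\gamma x)^2/(2\gamma)}.\tag{3}$$

Thus $q(x,\cdot)\phi(\cdot)$ is the $\mathcal N(\gamma x,\gamma)$ density.

Call a list $(x_h)$ of real numbers *regular* if the following hold for every integer $d$ with $|d|\le3L/4$:

- **(R1)** $|x_h|\le1.2L$ for all $h$.
- **(R2)** At least $1+(m/L)e^{-d^2/2-|d|}$ entries lie in $[d-\frac12,d+\frac12]$.
- **(R3)** $m^{-1}\sum_hq(x_h,d)e^{5|x_h|}\le L^2e^{5\gamma|d|}$.

Write $A^{i,j}$ for the matrix $A$ with row $i$ and column $j$ deleted, and $A^{ih,jl}$ when two rows and two columns are deleted.

**Lemma 2.** Let $(x_i)$ and $(x'_j)$ be regular lists of equal length, and let $A_{ij}=q(x_i,x'_j)/m$. If $m$ exceeds an absolute constant, then $\operatorname{per}A^{i,j}\le e^{14L}\operatorname{per}A$ for all $i,j$.

### B.1 The null vector

Choose $z\ge1$ and $t_0\in(0,1/2]$ with two properties. First, $2\bar\Phi(2t_0)>1-1/n$. Second, with probability at least $1-\epsilon/2$, the magnitudes of $n$ independent standard normals all lie in $(2t_0,z]$. Set

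$$w=50(2z+22),\qquad B=w+1,\qquad D=5(B+z+16),$$

$$\lambda=L/50,\qquad M=\lceil\lambda/\phi(\lambda-t_0)\rceil=e^{L^2/5000+O(L)}.$$

Let $b>0$ solve $q(b,b)=me^{BL}$, and put $\kappa=\gamma^2b$. Then $b/L\to1/(\sqrt2\gamma)=1.144\ldots$ and $\kappa/L\to0.437\ldots$. Expanding (3) gives

$$Q(y,y'):=\frac{q(y-b,y'-b)}m=\exp\Big\{BL-\kappa(y+y')+yy'-\frac\gamma2(y^2+y'^2)\Big\}.\tag{4}$$

The vector $\boldsymbol\theta$ has $n$ zeros, $M$ *near* means equal to $\lambda$, and $k-M$ *far* means equal to $b$.

Let $Y_1<\dots<Y_M$ be the near statistics. Let $\mathbf V$ list all the statistics except $Y_1,\dots,Y_n$, with their cluster labels. For now, write $t=Y_{n+1}$. Let $\mathcal G$ be the following event, which is determined by $\mathbf V$:

- **(G1)** We have $t\in(t_0/2,2t_0)$, the null statistics have magnitudes in $(2t_0,z]$, and each entry of $\mathbf V$ is within $1.01L$ of its mean.
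- **(G2)** For every $\mathbf s\in[-1,1]^n$, the list $(\mathbf s,\mathbf V)$ shifted by $-b$ is regular, and stays regular when any one entry is deleted.
- **(G3)** We have $\sum_{i>n}e^{-LY_i/5}\le1$, and at least $e^{\lambda w}$ near statistics lie in $[w,w+1]$.
- **(G4)** For $y\in\{0,w\}$, we have $\sum_{y'\text{ far}}Q(y,y')\le e^L$.

We check that $\mathbb P(\mathcal G)\ge1-\epsilon$. The near statistics have intensity

$$M\phi(y-\lambda)=(1+o(1))\,\lambda\exp\{\lambda(y-t_0)-(y^2-t_0^2)/2\}.$$

Their expected number below $t_0/2$ tends to zero, and their expected number below $2t_0$ diverges. Their expected number in $[w,w+1]$ is at least a constant times $e^{\lambda(w+1/2)}$. Also, $\mathbb E\sum_{Y_i\ge0}e^{-LY_i/5}\to0$. Markov's inequality, Chebyshev's inequality and a Gaussian union bound now give (G1) and (G3) with probability at least $1-\epsilon/2-o(1)$.

Each sum in (G4) has mean at most one by (3), so (G4) holds w.h.p.

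For (G2), condition (R1) follows from (G1). The expected number of shifted far statistics in $[d-\frac12,d+\frac12]$ is at least $(m/2)\phi(|d|+\frac12)\ge e^{L^2/5}$. Chebyshev's inequality gives (R2) w.h.p., with an entry to spare.

The far contribution to (R3) has mean $O(e^{5\gamma|d|})$ by (3). By Markov's inequality, it is below half the permitted value for all $d$ with probability $1-O(1/L)$. There are at most $M+2n$ other entries. Since $q(x,d)\le2e^{d^2/2}$, each contributes at most $2e^{-7L^2/32+6L}$, so their total is $o(1)$.

### B.2 The plug-in density is bounded

Work on $\mathcal G$. Let $\varrho(\mathbf s)$ be the density (D1) for $\mathbf U=\mathbf V$ and $\hat{\boldsymbol\theta}=(\mathbf 0,\mathbf V)$. Fix $\mathbf s\in[-t,t]^n$, put $\mathbf y=(\mathbf s,\mathbf V)$, and define

$$A_{ij}=Q(\hat\theta_i,y_j),\qquad P_{ij}=A_{ij}\operatorname{per}A^{i,j}/\operatorname{per}A.$$

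Each column of $P$ sums to one. The matrix $A$ differs from $[\phi(y_j-\hat\theta_i)]$ only by row and column factors, which do not affect $P$. Hence, for $j\le n$,

$$\partial_{s_j}\log\varrho(\mathbf s)=\sum_iP_{ij}(\hat\theta_i-s_j).\tag{5}$$

Fix $j\le n$. Call a row or column *far* if it comes from a far statistic, and *low* otherwise. Low values are at least $-z$. By (G3), for rows and for columns alike,

$$\sum_{y\text{ low}}e^{-Ly/5}\le1+2ne^{zL/5}\le e^{zL}.\tag{6}$$

*Low rows with large values.* Suppose a low row $i$ has value $y\ge D$. Lemma 2 and (4) give

$$P_{ij}\le e^{(14+B)L+\kappa-(\kappa-1)y}\le e^{(15+B)L-2Ly/5}.$$

By (6), these rows have total weight at most $e^{(15+B+z)L-DL/5}=e^{-L}$.

*Far rows.* For $y\in[-1,w+1]$ and far $y'$, we have $|\partial_y\log Q(y,y')|=|(y'-b)-\gamma(y-b)|\le2L$. So (G4) implies

$$\sum_{y'\text{ far}}Q(y,y')\le e^{3L}\qquad\text{for }y\in[-1,1]\cup[w,w+1].\tag{7}$$

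By (G3), some row $u$ with value $y\in[w,w+1]$ has $P_{uj}\le e^{-\lambda w}$. Put $K_y=e^{BL-\kappa y}\ge1$. By (4), $A_{uj}\ge K_ye^{-L}$, and every low column $l$ satisfies

$$A_{ul}\le K_ye^{-(\kappa-y)y_l}\le K_ye^{zL-Ly_l/5}.$$

Together with (6) and (7), this gives

$$\sum_lA_{ul}\le K_ye^{2zL}+e^{3L}\le e^{(2z+4)L}A_{uj}.$$

Now let $h$ be a far row. Expand $\operatorname{per}A^{h,j}$ along row $u$, and apply Lemma 2 to $A^{u,j}$, as (G2) permits:

$$\operatorname{per}A^{h,j}=\sum_{l\ne j}A_{ul}\operatorname{per}A^{hu,jl}\le e^{(2z+18)L}A_{uj}\operatorname{per}A^{u,j}\le e^{(2z+18)L-\lambda w}\operatorname{per}A.$$

By (7) and the symmetry of $Q$, the far rows have total weight $\sum_{h\text{ far}}P_{hj}\le e^{(2z+21)L-\lambda w}=e^{-L}$.

All remaining rows have $|\hat\theta_i|\le D$, and every row has $|\hat\theta_i|\le3L$. So (5) is at most $D+2$ in absolute value throughout $[-t,t]^n$. Since $t_0\le2t\le2$ and $\varrho$ integrates to one,

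$$\varrho\le C_0:=e^{2n(D+2)}t_0^{-n}.\tag{8}$$

### B.3 The observed statistics crowd the threshold

Given $\mathbf V$, the unordered values $Y_1,\dots,Y_n$ are independent $\mathcal N(\lambda,1)$ variables conditioned to lie below $t$. For $0<\delta\le t_0/2$, on $\mathcal G$,

$$\bar\Phi(\lambda-t+\delta)/\bar\Phi(\lambda-t)\le e^{-\delta(\lambda-t)}\le e^{-\delta L/100}.$$

So, with probability at least $(1-\epsilon)(1-e^{-\delta L/100})^n$, the event $\mathcal G$ occurs and $Y_1,\dots,Y_n\in[t-\delta,t]$. In that case $\mathbf S=(Y_1,\dots,Y_n)$, the entries of $\mathbf U$ are those of $\mathbf V$, and $t=|T_{(n+1)}|$. We bound $p$ using (8).

- **Fisher.** The derivative $g'$ varies by a factor less than two on $[0,1]$. Thus $f(\tilde{\mathbf S})\ge f(\mathbf S)$ forces every $|\tilde S_j|\ge t-2n\delta$, and $p\le C_0(4n\delta)^n$.
- **Simes.** On $[-t,t]^n$, all base p-values exceed $1-1/n$, so the minimum in Simes' function is attained at $j=n$. Thus every $|\tilde S_j|\ge t-\delta$, and $p\le C_0(2\delta)^n$.
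- **Strictly monotone $f$.** At least one $|\tilde S_j|\ge t-\delta$, so $p\le C_0n2^n\delta$.

Take $\delta=c_1\alpha^{1/n}$ in the first two cases and $\delta=c_1\alpha$ in the third, with $c_1$ a small constant. Then $p\le\alpha$, which proves the theorem. ∎

## C Proof of Theorem 3

By Lemma 1(b), it suffices to assume $k=k_*$ and find nulls under which $p<e^{-cJ}$ w.h.p. Define $v$ by $2n\bar\Phi(v)=k$, so that $g(v)=2\ell$. By choosing $K$ large, we may assume that $v$ exceeds any given absolute constant. Put

$$\Delta=kv\log v,\qquad W=\frac{k\log v}{2v}.$$

Then $\Delta^2/n\asymp J\to\infty$, $\Delta\le n$, and $\Delta^2/n\le W$. Also, $k\ge n^{1/3}$ eventually, so $k$ dominates every power of $v$.

Let $\boldsymbol\theta$ have $n$ zeros and $k$ entries equal to $v-2\sqrt{\log v}$. Write $u=2\bar\Phi(t)$ and $\tau=g(t)=-2\log u$.

*Step 1: the conditioning statistics.* A non-null statistic exceeds $v$ in magnitude with probability at most $v^{-2}$. Apply Chebyshev's inequality to the numbers of base p-values below $(1\pm1/v)k/n$. It gives, w.h.p.,

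$$|nu-k|\le k/v.\tag{9}$$

Let $\mathcal J$ index the entries of $\mathbf U$ in $[v+1/v,v+1]$, and put $\omega_j=\min\{1,k/(n\phi(U_j))\}$. Under (9), every null statistic in this interval belongs to $\mathbf U$, because its p-value is at most $k/(en)$. The expected number of such null statistics is at least $k/6$.

Since $n\phi(v)\ge kv/2$, we have $n\phi(y)\ge k$ for $v\le y\le v+\log(v/2)/(v+1)$. The expected total $\omega$-weight of these null statistics is therefore at least $k\{\log(v/2)/(v+1)-1/v\}\ge3W/2$. By Chebyshev's inequality, w.h.p.,

$$|\mathcal J|\ge k/10,\qquad\sum_{j\in\mathcal J}\omega_j\ge W.\tag{10}$$

*Step 2: the observed statistic.* Let $X_i=g(|T_i|)$. The $k$ largest scores sum to at most $2k\ell+\sum_i(X_i-2\ell)_+$. Therefore

$$f(\mathbf S)\ge\sum_{i\text{ null}}\min(X_i,2\ell)-\sum_{i\text{ non-null}}(2\ell-X_i)_+.$$

The first sum has mean $2n-2k$ and variance at most $4n$. Each term of the second is at most $2(v+1)(2\sqrt{\log v}+|T_i-\theta_i|)$. For $K$ large enough, it follows that w.h.p.

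$$f(\mathbf S)\ge2n-5kv\sqrt{\log v}-o(\Delta)\ge2n-\Delta/10^4.\tag{11}$$

*Step 3: the plug-in assignment.* Fix data satisfying (9)–(11). In (D2), $\sigma$ induces a partial matching $\mathcal M$ between the fitted means $U_i$ and the observations $U_j$. The unmatched observations are assigned to zero means. If $|\mathcal M|=\nu$, the total weight of $\mathcal M$ is

$$\frac{n!\,F_0(t)^{n-k+\nu}}{(n-k+\nu)!}\prod_{(i,j)\in\mathcal M}\phi(U_j-U_i)\prod_{j\text{ unmatched}}\phi(U_j)\prod_{i\text{ unmatched}}F_{U_i}(t).$$

Adding a pair $(i,j)\in\mathcal J^2$ of unmatched indices multiplies this weight by at least $F_0(t)\phi(1)/(n\phi(U_j))\ge\omega_j/(5k)$.

Let $Z_\nu$ be the total weight of matchings of size $\nu$. If $\nu\le W/2$, then by (10) at least $k/20$ means in $\mathcal J$ are unmatched, and the unmatched observations in $\mathcal J$ have $\omega$-weight at least $W/2$. Each matching of size $\nu+1$ arises from at most $\nu+1$ additions. Hence

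$$(\nu+1)Z_{\nu+1}\ge WZ_\nu/200.$$

So $Z_{\nu+1}\ge2Z_\nu$ whenever $\nu+1\le W/400$. The plug-in probability that $\nu\le W/800$ is thus at most $4\cdot2^{-W/800}$.

*Step 4: the plug-in statistic.* Given $\mathcal M$, exactly $k-\nu$ entries of $\tilde{\mathbf S}$ come from nonzero means, and each has score at most $\tau$. So $f(\tilde{\mathbf S})$ is stochastically at most $(k-\nu)\tau+\Sigma_n$, where $\Sigma_n$ is a sum of $n$ independent $\chi^2_2$ variables conditioned to lie in $[0,\tau]$. We have

$$\mathbb E\Sigma_n=2n-\frac{n\tau u}{1-u}\le2n-n\tau u.\tag{12}$$

If $\nu>W/800$, then (9) and $\tau\ge v^2-1$ give

$$(k-\nu)\tau+\mathbb E\Sigma_n\le2n-\tau(W/800-k/v)\le2n-\Delta/2000.$$

The summands of $\Sigma_n$ are uniformly subexponential. By (11) and Bernstein's inequality,

$$p\le4\cdot2^{-W/800}+\mathbb P(\Sigma_n-\mathbb E\Sigma_n\ge\Delta/2500)\le5e^{-c'\Delta^2/n}$$

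for an absolute $c'>0$. This is eventually less than $e^{-cJ}$ for a suitable absolute $c$. ∎

## D Proof of Theorem 4

### D.1 Part (a)

Choose $n$ zero means, and let $G_0\sim\chi^2_{2n}$ be the sum of their scores. The largest of these scores is $O_P(\log n)$, and at most $k$ of them are missing from $f(\mathbf S)$. Hence $0\le G_0-f(\mathbf S)=O_P(k\log n)$.

The quantity $u=2\bar\Phi(t)$ is at most the $k$th smallest of the corresponding $n$ p-values, so $u=O_P(k/n)$. Under $\boldsymbol\vartheta=\mathbf 0$, the statistic $f(\tilde{\mathbf S})$ has the law of $\Sigma_n$. By (12), it can be coupled below a $\chi^2_{2n}$ variable with mean difference $-2nu\log u/(1-u)=O_P(k\log n)$.

Both errors are $o_P(\sqrt n)$, uniformly over $\Theta_0$. The central limit theorem gives

$$p_{\mathbf 0}=\bar\Phi\big((G_0-2n)/(2\sqrt n)\big)+o_P(1),$$

which is asymptotically uniform. Lemma 1(a) now gives $\limsup\operatorname{size}(\alpha)\le\alpha$. Lemma 1(b) with $k'=0$ gives $\operatorname{size}(\alpha)\ge\alpha$.

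### D.2 Part (b)

We use a sparse mixture comparison, as in Donoho and Jin (2004), together with the following variance bound.

**Lemma 3.** For $\boldsymbol\vartheta\in\Theta_0$, the conditional variance of Fisher's statistic $f(\tilde{\mathbf S})$ is at most $8n+\min(k,n)\,g(t)^2$.

Let $k'=\min\{k,\lfloor n^{0.55}\rfloor\}$, $N=n+k'$ and $\mu=0.1\sqrt{\log n}$. Set the last $k-k'$ means equal to $m$; their statistics are the largest w.h.p.

Under $\mathbb P^\circ$, the first $N$ means are zero. This defines $\boldsymbol\theta^\circ$. Under $\mathbb P'$, each of them independently equals $\mu$ with probability $k'/(2N)$ and is zero otherwise. The resulting vector lies in $\Theta_0$ w.h.p.

*The laws of $\mathbf U$ merge.* Define $v$ by $N\bar\Phi(v)=k'$. Then $2\mu\le v\le\sqrt{2\log n}$ for large $n$. Under both laws, w.h.p. at least $k'$ of the first $N$ statistics exceed $v$ in magnitude. In that case $\mathbf U$ is determined by the last $k-k'$ statistics and the censored values $T_i\mathbf 1\{|T_i|>v\}$, $i\le N$.

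The $\chi^2$-divergence for one censored coordinate is at most

$$2\Big(\frac{k'}{2N}\Big)^2\int_{|x|>v}\big(e^{\mu x-\mu^2/2}-1\big)^2\phi(x)\,dx\le\Big(\frac{k'}{N}\Big)^2e^{2\mu v-v^2/2}.$$

The factor two covers the atom at zero, by Cauchy–Schwarz. The inequality follows by bounding the squared term by $e^{2\mu|x|}$.

Now $e^{-v^2/2}=O(vk'/n)$ and $e^{2\mu v}\le n^{0.29}$. So $N$ times the divergence is $O(vk'^3n^{-1.71})=o(1)$, and the total variation distance between the two laws of $\mathbf U$ tends to zero. In particular, $g(t)\le2\log n$ w.h.p. under both laws, because this holds under $\mathbb P^\circ$.

*The Fisher statistics separate.* Put $\delta=k'\mu^2/8$, so that $\delta/\sqrt n\to\infty$. The total $G=\sum_{i\le N}g(|T_i|)$ has variance $O(n)$ under both laws. Its mean is $2N$ under $\mathbb P^\circ$ and at least $2N+k'(\mu^2-1)/2$ under $\mathbb P'$. So, w.h.p., $G\le2N+\delta$ under $\mathbb P^\circ$ and $G\ge2N+3\delta$ under $\mathbb P'$.

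Also, w.h.p., $G=f(\mathbf S)+\zeta(\mathbf U)$, where $\zeta(\mathbf U)$ is the sum of the $k'$ smallest scores in $\mathbf U$.

*Conclusion.* Let $e(\mathbf U)$ be the conditional mean of $f(\tilde{\mathbf S})$ under $\hat{\boldsymbol\vartheta}(\mathbf U)$. By Lemma 3, w.h.p. the conditional variance is $O(n)$ if $k=k'$, and $O(n\log^2n)$ otherwise. In both cases it is $o(\delta^2)$.

Let $\mathcal E=\{e(\mathbf U)+\zeta(\mathbf U)\ge2N+2\delta\}$. Apart from events of vanishing probability, Chebyshev's inequality gives the following.

- Under $\mathbb P^\circ$, on $\mathcal E$, we have $f(\mathbf S)\le e(\mathbf U)-\delta$ and hence $p_{\hat{\boldsymbol\vartheta}}\ge1-\epsilon$.
- Under $\mathbb P'$, on $\mathcal E^c$, we have $f(\mathbf S)\ge e(\mathbf U)+\delta$ and hence $p_{\hat{\boldsymbol\vartheta}}\le\epsilon$.

Since $\mathcal E$ depends only on $\mathbf U$, we have $\mathbb P^\circ(\mathcal E)+\mathbb P'(\mathcal E^c)\to1$. Finally, $\mathbb P'(p_{\hat{\boldsymbol\vartheta}}\le\epsilon)$ is at most the supremum over $\Theta_0$ plus $o(1)$. ∎

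## E Proofs of the Lemmas

### E.1 Proof of Lemma 1

(a) The ratio $\psi_\mu(x)/\psi_0(x)=e^{-\mu^2/2}\cosh(\mu x)$ is nondecreasing on $[0,\infty)$. So, given $\sigma$ in (D2), each magnitude is stochastically at least as large as under a zero mean. The magnitudes are independent and $f$ is monotone, which gives $p_{\boldsymbol\vartheta}\ge p_{\mathbf 0}$.

(b) For large $h$, the appended statistics are the largest entries of $\mathbf U$. Any injection that assigns one of them to a bounded fitted mean has weight tending to zero. Every other injection matches the appended observations with the appended fitted means. Its weight is a positive factor, independent of $h$, times a weight for the smaller problem.

The conditional laws therefore converge in total variation, while $\mathbf S$ is eventually constant. If $k'=0$, then $t\to\infty$ and the limit law is that of $n$ independent standard normals. ∎

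### E.2 Proof of Lemma 2

Write $R_{ij}=\operatorname{per}A^{i,j}$. Let $\mathcal D$ be a nonempty set of columns not containing $j$. For $l\in\mathcal D$, expansion along column $l$ gives
$$R_{ij}=\sum_{h\ne i}A_{hl}\operatorname{per}A^{ih,jl}.$$
For $h\ne i$, expansion along row $i$ gives
$$R_{hj}\ge\sum_{l\in\mathcal D}A_{il}\operatorname{per}A^{ih,jl}.$$
Summing the first identity over $\mathcal D$ and using the second inequality, we obtain

$$|\mathcal D|\,R_{ij}\le\sum_hR_{hj}\max_{l\in\mathcal D}\frac{A_{hl}}{A_{il}}.\tag{13}$$

Choose $(i,j)$ to maximize $R_{ij}e^{-4.5(|x_i|+|x'_j|)}$. We first show that $x_i$ and $x'_j$ are $O(\log L)$.

Let $d$ be an integer nearest to $\gamma x_i$, so that $|d|\le3L/4$ by (R1). Let $\mathcal D$ contain the columns $l\ne j$ with $|x'_l-d|\le1/2$. By (3) and (R2),

$$\max_{l\in\mathcal D}\frac{A_{hl}}{A_{il}}\le\frac{q(x_h,d)}{q(x_i,d)}\,e^{(|x_h|+|x_i|)/2},\qquad|\mathcal D|\,q(x_i,d)\ge\frac mL\,e^{-|d|}.$$

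The second bound uses $\gamma^{-1/2}e^{-1/(8\gamma)}>1$. Maximality gives $R_{hj}\le R_{ij}e^{4.5(|x_h|-|x_i|)}$. Substituting these bounds in (13) and applying (R3) yields

$$1\le L^3\exp\{(1+5\gamma)|d|-4|x_i|\}\le L^3e^{3-|x_i|},$$

because $(1+5\gamma)\gamma<3$. Thus $|x_i|\le3\log L+3$. Transposing $A$ gives the same bound for $|x'_j|$.

Apply (13) again, now with $d$ an integer nearest to $x'_j$ and $\mathcal D$ defined from $d$ as before. For $l\in\mathcal D$,

$$\frac{A_{hl}}{A_{il}}=\frac{A_{hj}}{A_{ij}}\,e^{(x_h-x_i)(x'_l-x'_j)}\le e^{2.4L}\frac{A_{hj}}{A_{ij}}.$$

Since $\sum_hA_{hj}R_{hj}=\operatorname{per}A$, it follows that $|\mathcal D|A_{ij}R_{ij}\le e^{2.4L}\operatorname{per}A$. By (R2) and the bounds on $x_i$ and $x'_j$, we have $|\mathcal D|A_{ij}\ge e^{-O(\log^2L)}$.

Finally, maximality and (R1) give, for every $(i',j')$,

$$R_{i'j'}\le e^{10.8L}R_{ij}\le e^{13.2L+O(\log^2L)}\operatorname{per}A\le e^{14L}\operatorname{per}A.\qquad∎$$

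### E.3 Proof of Lemma 3

We use the alternating-path exchange familiar from monomer–dimer theory (Heilmann and Lieb, 1972). After division by $\prod_iF_{\vartheta_i}(t)$, the weight of $\sigma$ in (D2) is a product of edge weights.

Fix distinct indices $i$ and $i'$. Let $Z_{11},Z_{10},Z_{01},Z_{00}$ be the total weights of the injections, classified by whether they use $i$ and $i'$.

Take $\sigma$ using both indices and $\sigma'$ using neither, and follow their alternating path from $i$. Both injections cover every observation, so the path enters each later index along an edge of $\sigma'$ and ends at an index. It therefore avoids $i'$.

Exchanging the edges of $\sigma$ and $\sigma'$ along this path produces a pair counted by $Z_{01}Z_{10}$. The exchange is injective and preserves the product of the weights. Hence $Z_{11}Z_{00}\le Z_{01}Z_{10}$, so the indicators of $i\in I$ and $i'\in I$ have nonpositive covariance.

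Write $f(\tilde{\mathbf S})=\sum_i\mathbf 1\{i\in I\}X_i$, where the truncated scores $X_i\ge0$ are independent of each other and of $I$. All cross-covariances are nonpositive, so the variance is at most $\sum_i\mathbb P(i\in I)\,\mathbb EX_i^2$.

A zero mean has $\mathbb EX_i^2\le8$, and every mean has $\mathbb EX_i^2\le g(t)^2$. The set $I$ has $n$ elements, of which at most $\min(k,n)$ correspond to nonzero means. The bound follows. ∎
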